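# Sharp Regret Bounds for Approximate Risk Minimization over Shrinkage–Thresholding Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of tuning the rules $Z_i-t\,\mathrm{sgn}(Z_i)|Z_i|^{1-c}$, with $t\ge0$ and $0\le c\le c_{\max}\le1$, for a $d$-dimensional normal mean. W. Jiang recently obtained excess risk $o_{\mathbb P}(d)$ for this class, under conditions that force the limiting signal distribution to be a point mass. We construct an estimator whose risk exceeds that of the best fixed pair $(t,c)$ by at most an absolute constant, for every mean vector. If the mean has norm at most $d/(2\log\log d)$, the same holds against an oracle that selects $(t,c)$ after seeing both the data and the mean.

Over all mean vectors, the minimax regret against this stronger oracle is $\kappa\log\log d+O(\log\log\log d)$, where $\kappa=1$ for $0<c_{\max}<1$ and $\kappa=2$ for $c_{\max}=1$. The same estimator attains this value. It combines several members of the class, and every procedure that selects a single member has worst-case regret of order at least $\sqrt d$ against this oracle, even for bounded means.

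## 1. Introduction

Stein showed that the observation vector is an inadmissible estimator of a normal mean in dimension three or more [1]. The James–Stein rule, which estimates the amount of shrinkage, comes within an additive constant of the best linear shrinkage rule in every dimension [2]. Unbiased risk estimation [3] made it possible to tune nonlinear rules as well. Donoho and Johnstone used it to select a soft threshold, with a remainder of order $\sqrt d$ up to logarithms [4]. Zhou and Hwang studied rules that subtract a fractional power of each coordinate and gave conditions for their minimaxity [5]. Jiang [6] allowed both the strength $t$ and the exponent $c$ of such a rule to be functionals of the data. He called the family GEST and selected a member, NOMAD, by minimizing an approximate risk.

The main result of that work, [6, Theorem 6.1], bounds the excess risk of NOMAD by $o_{\mathbb P}(d)$. The benchmark consists of bounded smooth functionals of finitely many sample averages, with $c_{\max}<1$. The signal must have sub-exponential tails and a limiting empirical distribution, and the oracle Tweedie rule must have vanishing average error. This paper replaces $o_{\mathbb P}(d)$ by an absolute constant, enlarges the benchmark to all measurable functionals, and reduces the assumptions to $|\theta|\le d/(2\log\log d)$. Without that last assumption we find the exact leading term of the minimax regret. These results are for a new estimator, and we show that no selection rule can meet the enlarged benchmark at these rates.

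The closest earlier result is that of Bellec and Yang [7], who obtain constant regret for ordered *linear* smoothers by Q-aggregation [8, 9, 10]. Their scheme of a deterministic inequality followed by chaining and slicing is the model for Section S.4. Bellec and Zhang [11] treat finite families of Lipschitz estimators. The present family is nonlinear, infinite and not Lipschitz, and its unbiased risk estimate has infinite variance for $1/2\le c<1$.

Nonparametric empirical Bayes methods compete with all separable rules, at the price of conditions on the signal and remainders that grow with $d$. For bounded deterministic means, the bounds in [12, 13] have order $\sqrt d\log^{5/2}d$ on our scale. For means drawn independently from a compactly supported prior, the optimal total regret has order $(\log d/\log\log d)^2$ [14, 15], and minimizing the unbiased risk estimate achieves a power of $\log d$ [16].

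**Contributions and Organization.** First, we introduce a benchmark at least as strong as every GEST oracle (Section 2). Second, we show that the accuracy assumption of [6] is degenerate and construct a criterion that does not need it (Section 3). Third, we define the estimator (Section 4). Fourth, we state its oracle inequalities and the lower bounds (Section 5). Section 6 discusses the scope of the results, and the Supplement contains all proofs.

## 2. Canonical Model and Oracle Benchmarks

### 2.1. The model and the GEST class

We observe $Z=\theta+\varepsilon$, where $\varepsilon\sim N(0,I_d)$, $\theta\in\mathbb R^d$ is deterministic, and $d\ge16$. We write $|x|$ for the Euclidean norm and $R(\hat\theta,\theta)=E|\hat\theta-\theta|^2$. Scalar functions act on vectors coordinatewise.

Fix $c_{\max}\in(0,1]$ and put
$$a_0=1-c_{\max},\qquad A=[a_0,1],\qquad v_a(z)=\mathrm{sgn}(z)|z|^a .$$
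The untruncated GEST family, over which the risk functional and NOMAD are defined in [6, Sections 3 and 4], is
$$\hat\theta_{t,c}=Z-t\,v_{1-c}(Z),\qquad t\ge0,\quad 0\le c\le c_{\max}.$$

### 2.2. Oracle benchmarks

Define
$$R_{\rm const}(\theta)=\inf_{t,c}E|\hat\theta_{t,c}-\theta|^2,\qquad R_{\rm all}(\theta)=E\inf_{t,c}|\hat\theta_{t,c}-\theta|^2 .$$
Let $R^\star(\theta)$ be the infimum of the risk over any class of measurable functionals $(t(Z),c(Z))$ with values in $[0,\infty)\times[0,c_{\max}]$. Then
$$R_{\rm all}(\theta)\le R^\star(\theta).\tag{1}$$
This applies in particular to the oracle value in [6, Theorem 6.1].

## 3. Risk and Approximate Risk

### 3.1. Oracle risk and the Tweedie accuracy condition

Let $\phi$ be the standard normal density and $p(z)=\sum_i\phi(z-\theta_i)$. For scalar functions put
$$\langle g,h\rangle=\int ghp,\qquad \|g\|^2=\langle g,g\rangle,\qquad D(g)=E[\varepsilon\cdot g(Z)]=-\int gp'.$$
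The estimator $Z-g(Z)$ has loss $|\varepsilon|^2+\ell(g)$ and risk $d+r(g)$, where
$$\ell(g)=|g(Z)|^2-2\varepsilon\cdot g(Z),\qquad r(g)=\|g\|^2-2D(g).$$

The criterion of [6] replaces $\theta$ in the risk by its Tweedie estimate. Its analysis assumes
$$\frac1d\sum_iE\Big(\theta_i-Z_i-\frac{p'(Z_i)}{p(Z_i)}\Big)^2\to0.\tag{2}$$

**Proposition 1 (Degeneracy of the accuracy condition).** *If $G_d=d^{-1}\sum_i\delta_{\theta_i}$ converges weakly to a probability measure $G$ and (2) holds, then $G$ is a point mass.*

### 3.2. A nearly unbiased approximate risk criterion

We estimate $D(g)$ directly. Set
$$L=\log d,\quad \delta=e^{-L^{1/4}},\quad B=e^{L^{1/2}},\quad \lambda=e^{-L^{3/4}},\quad \tau=d^{1/10}.$$
For a mixture $g$ of the functions $v_a$, let $Tg=g'$ outside $[-\delta,\delta]$. On $[-\delta,\delta]$, let $Tg$ be the polynomial of degree at most $\lceil L\rceil$ that satisfies
$$\int_{-\delta}^\delta P\,Tg=[Pg]_{-\delta}^{\delta}-\int_{-\delta}^\delta P'g\tag{3}$$
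for every polynomial $P$ of degree at most $\lceil L\rceil$. Our criterion is
$$S(g)=|g(Z)|^2-2\sum_iTg(Z_i).$$
Apart from the constant $d$, this is Stein's estimate with the singularity of $g'$ projected away. The bias is negligible because $p$ is very smooth, as in the high-order kernel methods of compound estimation [17].

## 4. Approximate Risk Minimization and the Aggregated Estimator

**Step 1: aggregation.** Compute $\hat m=\max_{a\in A}\sum_iTv_a(Z_i)/|v_a(Z)|$.

(a) If $\hat m\le2L$, let $\hat g$ minimize $S$ over the cone $\mathcal C=\{\int_Av_a\,\mu(da):\mu\text{ a finite positive measure}\}$.

(b) If $\hat m>2L$, let $\mathcal F=\{tv_a:0\le t\le4,\ a\in A\}$. For a probability measure $\pi$ on $\mathcal F$, write $g_\pi=\int f\,\pi(df)$. Let $\hat\pi$ minimize $S(g_\pi)+\int S\,d\pi$, and put $\hat g=g_{\hat\pi}$.

Rule (a) fits a linear expansion by a risk estimate, as in [18]. Rule (b) is Q-aggregation [8, 9]. Minimizers exist almost surely by compactness and, in (a), coercivity. The vector $\hat g(Z)$ is unique by strict convexity.

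**Step 2: residual correction.** Define four odd functions by their values at $z\ge0$:
$$b_0=\min(z,1),\qquad b_1=\min\{z,1,(2-z/B)_+\},$$
$$b_2=\min\{z,1,(2-z/(4B))_+\},\qquad b_3=\min\{z,(\lambda-z)_+\}.$$
Put $n_0=d$, $n_1=n_2=n_3=1+\#\{i:|Z_i|\le8B\}$, and
$$\zeta_j(g)=n_j^{-1/2}\sum_i\{b_j'(Z_i)-b_j(Z_i)g(Z_i)\}.$$
If $|\zeta_j(\hat g)|\ge\tau$ for some $j$, take the first such $j$ and set $\tilde g=\hat g+\tau\,\mathrm{sgn}(\zeta_j(\hat g))\,n_j^{-1/2}b_j$. Otherwise set $\tilde g=\hat g$.

**Step 3: projection.** Let $\Pi$ be the projection onto the ball $\{|x|\le2\sqrt d\}$, and define
$$\hat\theta_{\rm agg}=Z-\Pi(\tilde g(Z)).$$

*Remark.* Step 2 compensates for the large variance of $Tg$ near zero. The proof shows that either this variance is harmless, or one of the four directions offers a gain that exceeds all estimation errors.

## 5. Regret Theory in the Canonical Model

Let $\kappa=1$ if $c_{\max}<1$, and $\kappa=2$ if $c_{\max}=1$.

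### 5.1. Oracle inequalities

**Theorem 5.1 (Oracle inequalities).** *There are an absolute constant $C$ and a constant $C'$ depending only on $c_{\max}$ such that the following hold for all $d\ge16$ and $\theta\in\mathbb R^d$.*

*(i) $R(\hat\theta_{\rm agg},\theta)\le R_{\rm const}(\theta)+C$.*

*(ii) If $d-R_{\rm const}(\theta)\ge(\log\log d)^2$, and in particular if $|\theta|\le d/(2\log\log d)$, then*
$$R(\hat\theta_{\rm agg},\theta)\le R_{\rm all}(\theta)+C.$$

*(iii) $R(\hat\theta_{\rm agg},\theta)\le R_{\rm all}(\theta)+\kappa\log\log d+12\log\log\log d+C'$.*

The tail condition of [6] implies $|\theta|=O(\sqrt d)$. Under that condition alone, (1) and part (ii) give $R(\hat\theta_{\rm agg},\theta)-R^\star(\theta)\le C$ for all large $d$.

### 5.2. Minimax regret

**Theorem 5.2 (Minimax regret).** *Fix $c_{\max}\in(0,1]$. As $d\to\infty$, with infima over all estimators,*
$$\inf_{\hat\theta}\sup_{\theta\in\mathbb R^d}\{R(\hat\theta,\theta)-R_{\rm all}(\theta)\}=\kappa\log\log d+O(\log\log\log d),$$
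$$\inf_{\hat\theta}\sup_{\theta\in\mathbb R^d}\{R(\hat\theta,\theta)-R_{\rm const}(\theta)\}\asymp1 .$$

### 5.3. Selection of a single rule

**Theorem 5.3 (Cost of selection).** *For each $c_{\max}\in(0,1]$ there are $\mu,\gamma>0$ such that, for all large $d$, every measurable selection $(\hat t(Z),\hat c(Z))\in[0,\infty)\times[0,c_{\max}]$ satisfies*
$$\max_{\theta\in\{0,\mu\}^d}\{R(\hat\theta_{\hat t,\hat c},\theta)-R_{\rm all}(\theta)\}\ge\gamma\sqrt d .$$

Thus no version of NOMAD satisfies Theorem 5.1(ii), whatever its score estimator or sieve.

## 6. Discussion

Tuning both the strength and the exponent of a GEST rule has bounded cost, as tuning linear shrinkage does. An oracle that also sees the noise has an unbounded advantage only when fixed rules gain very little over $Z$. That advantage is governed by the number of nearly orthogonal vectors among the $v_a(Z)$. Up to iterated logarithms, this number can reach $\sqrt{\log d}$ when $c_{\max}<1$ and $\log d$ when $c_{\max}=1$, which explains the two values of $\kappa$.

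Our results concern the untruncated class in the canonical model. They do not cover the positive-part rules or the correlated constructions of [6]. The scales in Section 3.2 were chosen for the proof and the resulting constants are very large, so we make no claim about performance in moderate dimensions.

## Supplement: Proofs

### S.1. Proof of Proposition 1

The left side of (2) is the expected posterior variance under the prior $G_d$. Since $p/d\le(2\pi)^{-1/2}$, it satisfies
$$\frac12\iiint(x-y)^2\frac{\phi(z-x)\phi(z-y)}{p(z)/d}\,dz\,dG_d(x)\,dG_d(y)\ge2^{-3/2}\iint(x-y)^2e^{-(x-y)^2/4}\,dG_d\,dG_d .$$
The last integrand is bounded, continuous and positive off the diagonal. Hence $G\otimes G$ is concentrated on the diagonal. ∎

### S.2. Conventions, moments and entropy

In Sections S.2–S.6 we assume that $d$ exceeds a large absolute constant. Smaller $d$ are covered because Step 3 ensures risk at most $10d$. In the list $L,\delta^{-1},B,\lambda^{-1},d$, every power of one term is eventually smaller than every positive power of the next.

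For a random variable, $\|X\|_q$ denotes its $L^q$ norm. Constants in $\lesssim$ depend at most on $q$. We write $X\prec x$ if $\|X\|_q\le C_{q,\eta}d^\eta x$ for all $q\ge1$ and $\eta>0$, uniformly in $\theta$ and all indices. "With high probability" (w.h.p.) means with probability at least $1-Cd^{-2}$. Thus $X\prec x$ implies $|X|\le d^\eta x$ w.h.p. for each fixed $\eta>0$.

Put
$$u_a=v_a/\|v_a\|,\qquad m=\max_{a\in A}D(u_a)=D(u_{a_*}),\qquad f_*=mu_{a_*}=t_*v_{a_*}.$$
Then $R_{\rm const}=d+r(f_*)=d-m^2$. Since $P(|Z_i|\ge1)>0.3$, we have $\|v_a\|^2\ge0.3d$. Also $m\le\sqrt d$, so $t_*\le2$.

Let $N_0=\int_{-1}^1p$ and $N=\int_{-8B}^{8B}p$. Coordinates with $|\theta_i|>1+\sqrt{2L}$ contribute $O(1)$ to $N_0$ in total. For the others, $\phi(z-\theta_i)$ varies on $[-1,1]$ by a factor $O(B^3)$. Hence
$$N_0\lesssim1+B^3\min_{[-1,1]}p.\tag{4}$$

We use standard moment and Gaussian process inequalities, for which see [19]. For independent $Y_i$, constants $x_i$ and $q\ge2$, the Marcinkiewicz–Zygmund and Rosenthal inequalities bound $\|\sum(Y_i-EY_i)\|_q$ by a constant times either of
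$$\Big(\sum\|Y_i-x_i\|_q^2\Big)^{1/2},\qquad \Big(\sum EY_i^2\Big)^{1/2}+\Big(\sum E|Y_i|^q\Big)^{1/q}.\tag{5}$$
If $Y_i\prec1$ and $s=1+\sum E\min(|Y_i|,1)$, then splitting at $|Y_i|=d^\eta$ gives $\sum E|Y_i|^q\prec s$ for each $q\ge1$. Therefore
$$\sum(Y_i-EY_i)\prec\sqrt s,\qquad \sum Y_i^2\prec s.\tag{6}$$

**Lemma S.1 (Chaining).** *Let a metric space have covering numbers at most $Hx^{-4}$ at radii $x\le1$. Let $q\ge16$, and let $X$ be a continuous process with $\|X(s)\|_q\le\sigma$ and $\|X(s)-X(s')\|_q\le\sigma\,{\rm dist}(s,s')^{1/2}$. Then $\|\sup|X|\|_q\lesssim\sigma H^{1/q}$.*

*Proof.* Chain along nets of radius $2^{-j}$. The largest link at level $j$ has $L^q$ norm $\lesssim(H2^{4j})^{1/q}\sigma2^{-j/2}$, and these bounds are summable. ∎

**Lemma S.2 (Entropy).** *There is an integer $K\lesssim L$, with $K\lesssim1+\sqrt{L\log(1/a_0)}$ if $a_0>0$, such that:*

*(a) $A$ is a union of $K$ intervals, within each of which $\langle u_a,u_{a'}\rangle\ge1/e$.*

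*(b) The covering number of $\{u_a\}$ at radius $x\le1$ is $\lesssim Kx^{-2}$.*

*(c) If $f_0$ belongs to $\{tv_a:t\ge0,a\in A\}$, the ball of radius $\rho$ about $f_0$ in this set has covering number $\lesssim K(\rho/x)^3$ at radius $x\le\rho$. The factor $K$ can be dropped if $\rho\le\|f_0\|/2$.*

*Proof.* The function $\Lambda(a)=\log\int|z|^{2a}p$ is convex. For $a<b$,
$$\langle u_a,u_b\rangle=e^{-\Delta(a,b)},\qquad \Delta(a,b)=\frac12\int_a^b\min(s-a,b-s)\Lambda''(s)\,ds.$$
So $\Delta$ is monotone and superadditive as a function of the interval. By Jensen's inequality and $EZ_i^4\le3(EZ_i^2)^2$,
$$\int_0^1s\Lambda''(s)\,ds=\Lambda'(1)-\Lambda(1)+\Lambda(0)\le\log\frac{d\int z^4p}{(\int z^2p)^2}\le\log(3d).$$

Cut $A$ from the left into $K-1$ intervals with $\Delta=1$ and a last one with $\Delta\le1$. On $[a,b]$ we have $s-a\le s\min\{1,\log(b/a)\}$. Each interval with $\Delta=1$ therefore contributes at least $2\max\{1,1/\log(b/a)\}$ to $\int s\Lambda''$. This gives $2(K-1)\le\log(3d)$. By Cauchy–Schwarz it also gives $2(K-1)^2\le\log(3d)\log(1/a_0)$. Part (a) follows.

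By superadditivity, an interval with $\Delta\le y$ splits into at most $1+y/x^2$ pieces with $\Delta\le x^2$. Since $\|u_a-u_b\|^2\le2\Delta(a,b)$, part (b) follows.

For (c), suppose first that $\rho>\|f_0\|/2$. Elements of the ball have norm at most $3\rho$, so it suffices to cover norms to precision $x$ and directions to precision $x/\rho$. If $\rho\le\|f_0\|/2$, their directions lie within $2\rho/\|f_0\|\le1$ of that of $f_0$. Their exponents then lie in two intervals with $\Delta\lesssim\rho^2/\|f_0\|^2$. Covering directions to precision $x/\|f_0\|$ takes $O(\rho^2/x^2)$ points, and covering norms takes $O(\rho/x)$. ∎

Let $X$ be a continuous process on $A$ and let $d^{-1/4}\le x\le1$. Lemma S.1 with the metric $\|u_a-u_{a'}\|/x$ and arbitrarily large $q$ shows that
$$X(a)\prec x\ \text{ and }\ X(a)-X(a')\prec\|u_a-u_{a'}\|\quad\Longrightarrow\quad\sup_a|X(a)|\prec x.\tag{7}$$

### S.3. Differences of two rules and the residual correction

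Let $h=tv_a-t'v_{a'}$ with $a,a'\in[0,1]$. Put
$$J(y)=|h(y)|+y|h'(y)|,\qquad y_i=1+|\theta_i|,\qquad e_i(h)=|h(y_i)|+|h'(y_i)|.$$
Note that $J(y_i)/y_i\le e_i(h)$.

**Lemma S.3 (Local bounds).** *The following hold uniformly in $t,t',a,a'$.*

*(a) For $y,w>0$ and $s=\log(w/y)$, we have $J(w)\le4J(y)(1+|s|)\max(e^{as},e^{a's})$.*

*(b) There are variables $\Xi_i$ with $\|\Xi_i\|_q\lesssim1$ for every $q$ such that*
$$|h(|Z_i|)-h(y_i)|+|h'(Z_i)|1_{\{|Z_i|>1\}}+J(1)1_{\{|Z_i|\le1\}}\le\Xi_iJ(y_i)/y_i.$$

*(c) $\|h(Z_i)\|_q\lesssim e_i(h)$ and $\sum_ie_i(h)^2\asymp\|h\|^2$.*

*(d) $|h|\gtrsim J(B)$ throughout at least one of the intervals $[B,2B]$ and $[4B,8B]$.*

*Proof.* Direct substitution gives
$$h(ye^s)=h(y)e^{as}+\{yh'(y)-ah(y)\}\frac{e^{a's}-e^{as}}{a'-a},\tag{8}$$
where the quotient means $se^{as}$ if $a=a'$. Thus $|h(w)|\le J(y)(1+|s|)\max(e^{as},e^{a's})$. The function $h_1(z)=zh'(z)$ has the same form as $h$, and $zh_1'=(a+a')h_1-aa'h$. Applying the bound to $h_1$ as well proves (a).

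Formula (8) also gives $|h(w)-h(y)|\le2J(y)|s|\max(1,e^s)$. Take $w=|Z_i|$ and $y=y_i$, so that $|w-y|\le1+|\varepsilon_i|$. If $w\ge y/2$, then $|s|\le2(1+|\varepsilon_i|)/y$ and $e^s\le2+|\varepsilon_i|$. If $w<y/2$, then $y\le2(1+|\varepsilon_i|)$ and $|s|\le\log y+\log_+(1/w)$. Together with (a), this proves (b) with $\Xi_i=C(1+|\varepsilon_i|)^3(1+\log_+(1/|Z_i|))$.

Part (b) gives $\|h(Z_i)\|_q\lesssim e_i(h)$. For the converse, $|h''|\le|h|+|h'|$ on $[1,\infty)$. Gronwall's inequality then gives $h(y_i+s)=h(y_i)+sh'(y_i)+O(s^2e_i(h))$ for $0\le s\le1$. The density of $|Z_i|$ is bounded below on $[y_i,y_i+1]$. Integrating over a short interval of fixed length yields $Eh(Z_i)^2\gtrsim e_i(h)^2$, which proves (c).

For (d), use (8) with $y=B$, and normalize its two coefficients so that their absolute values sum to one. The resulting functions of $s\in[0,\log8]$ form a compact family, and each has at most one zero. The larger of the two minima of $|h|$ is therefore a positive continuous function on this family. ∎

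**Lemma S.4 (The operator $T$).** *For $|z|\le1$,*
$$|Th(z)|\lesssim J(1)\max(|z|,\delta)^{\min(a,a')-1.01}\le J(1)\delta^{-2}.\tag{9}$$
*Moreover, $|E\sum_iTv_a(Z_i)-D(v_a)|\lesssim1/d$.*

*Proof.* For $|z|>\delta$, use Lemma S.3(a). The orthonormal Legendre polynomials on $[-\delta,\delta]$ of degree at most $\lceil L\rceil$ are $O(\sqrt{L/\delta})$, and their derivatives are $O(L^2\delta^{-1}\sqrt{L/\delta})$. Expanding $Th$ by (3) gives
$$\sup_{[-\delta,\delta]}|Th|\lesssim L^4\delta^{-1}\Big(|h(\delta)|+\delta^{-1}\int_0^\delta|h|\Big).$$
Lemma S.3(a) now yields (9).

The bias equals $\int_{-\delta}^\delta(pTv_a+p'v_a)-[pv_a]_{-\delta}^\delta$. By (3), we may subtract from $p$ its Taylor polynomial of degree $\lceil L\rceil$. Since $|p^{(j)}|\le d\,j!$, the remainder and its derivative are $O(dL\delta^L)$ on $[-\delta,\delta]$. The bias is thus $O(dL\delta^{L-2})=O(1/d)$. ∎

**Lemma S.5 (Residual correction).** *Let $\bar n_j=En_j$. With high probability, $\bar n_j/L^2\le n_j\le L^2\bar n_j$ for all $j$, and $\ell(\tilde g)\le\ell(\hat g)-\tau^2/2$ whenever Step 2 makes a correction.*

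*Proof.* The first claim follows from Chernoff's bounds and $n_j\ge1$. By Stein's identity and (6), $\xi_j=\sum_i\{\varepsilon_ib_j(Z_i)-b_j'(Z_i)\}\prec\sqrt{\bar n_j}$. So $|\xi_j|\le\tau\sqrt{n_j}/4$ w.h.p. Since $|b_j(Z)|^2\le n_j$, a correction changes $\ell$ by at most
$$\tau^2-2\tau|\zeta_j(\hat g)|+2\tau|\xi_j|/\sqrt{n_j}\le-\tau^2/2.\qquad∎$$

### S.4. Large oracle gain

**Lemma S.6.** *Suppose $m\ge L$. There is a variable $W_1\ge0$ with $EW_1\lesssim1$ such that, w.h.p., $\ell(\tilde g)\le\inf_{\mathcal F}\ell+W_1$ whenever rule (b) is used.*

*Proof.* Let $V_1(f),\dots,V_4(f)$ be the centered versions of
$$\varepsilon\cdot f(Z),\qquad \sum_iTf(Z_i),\qquad |f(Z)|^2,\qquad |(f-f_*)(Z)|^2.$$
Put
$$V(f)=\sum_{j=1}^4|V_j(f)-V_j(f_*)|,\qquad W=\sup_{f\in\mathcal F}\Big\{V(f)-\frac{\|f-f_*\|^2}{72}\Big\}\ge0 .$$

*Part 1: a deterministic inequality.* Fix $f\in\mathcal F$. Along the segment from $\hat\pi$ to the point mass at $f$, the objective in (b) is quadratic. Its leading coefficient is $|(f-\hat g)(Z)|^2$ and its initial slope is nonnegative. This gives the usual Q-aggregation inequality
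$$S(\hat g)\le S(f)-\frac12\int|(f-g)(Z)|^2\,\hat\pi(dg).$$
Average it with the same inequality for $f_*$ and use the triangle inequality:
$$S(\hat g)\le\frac{S(f)+S(f_*)}2-\frac1{12}\Big\{|(f-f_*)(Z)|^2+\int|(g-f_*)(Z)|^2\,\hat\pi(dg)\Big\}.$$

By Lemma S.4, $S=r+V_3-2V_2+O(1/d)$ and $\ell-S=2V_2-2V_1+O(1/d)$ on $\mathcal F$. Also $\ell-S$ is linear and $r(f_*)\le r(f)$. Consequently
$$\ell(\hat g)-\ell(f)\le3V(f)-\frac{|(f-f_*)(Z)|^2}{12}+\int\Big\{2V(g)-\frac{|(g-f_*)(Z)|^2}{12}\Big\}\hat\pi(dg)+C.$$
Apply Jensen's inequality to half of the last negative term. In the remaining negative terms, use $|(g-f_*)(Z)|^2\ge\|g-f_*\|^2-V(g)$. We obtain
$$\ell(\hat g)-\inf_{\mathcal F}\ell+\frac{|(\hat g-f_*)(Z)|^2}{24}\le7W+C.\tag{10}$$

*Part 2: increments.* For $\rho\ge1$, let $\mathcal F_\rho=\{f\in\mathcal F:\|f-f_*\|\le\rho\}$, indexed by its parameters $(t,a)$. For $f=tv_a$ and $g=t'v_{a'}$ in $\mathcal F_\rho$, put $h=f-g$ and ${\rm dist}(f,g)=\|h\|+|a-a'|$. We claim that
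$$\|V_j(f)-V_j(g)\|_q\lesssim\sigma\rho\min\{1,{\rm dist}(f,g)\}^{1/2}\tag{11}$$
with $\sigma=\delta^{-2}$. Let $V_0(h)$ be the centered version of $\sum_iTh(Z_i)1_{\{|Z_i|\le1\}}$. We claim also that every contribution other than $V_0$ satisfies (11) with $\sigma=1$.

By (5), Lemma S.3 and (9), the increments of $V_1$ and $V_2-V_0$ have $L^q$ norm $\lesssim\|h\|$, and
$$\|V_0(h)\|_q\lesssim\delta^{-2}\min\{\|h\|,\ (1+\sqrt{N_0})J(1)\}.\tag{12}$$
Since $\|h\|\le2\rho$, this settles $j=1,2$.

The increments of $V_3$ and $V_4$ are centered sums of $(hk)(Z_i)$, where $k=f+g$ or $k=f+g-2f_*$. The product $hk$ is even. For $y\ge1$ and $w>0$ we have $|k(w)-k(y)|\le16|w-y|$. Lemma S.3 therefore gives
$$\|(hk)(Z_i)-(hk)(y_i)\|_q\lesssim e_i(h)+|k(y_i)|J(y_i)/y_i.$$
Here $|k(y_i)|\le2t_*y_i+e_i(f-f_*)+e_i(g-f_*)$ and $J(y_i)/y_i\lesssim\min\{1,\|h\|\}$. Writing $y=(y_1,\dots,y_d)$, we conclude from (5) that the increment has $L^q$ norm
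$$\lesssim\rho\min\{1,\|h\|\}+t_*|J(y)|.\tag{13}$$

To bound the last term we use the optimality of $t_*$. For real $z$ and $x>0$ we have $|v_a(z)-x^a|\le2x^{a-1}|z-x|$. By symmetry this gives $D(v_a)\lesssim\sum y_i^{a-1}$. Lemma S.3(c) gives $\|v_a\|^2\asymp\sum y_i^{2a}$. By $y_i\ge1$ and Cauchy–Schwarz,
$$t_*=\frac{D(v_{a_*})}{\|v_{a_*}\|^2}\lesssim\Big(\frac{\sum y_i^{2a_*-2}}{\sum y_i^{2a_*}}\Big)^{1/2},\qquad\text{that is,}\qquad t_*|f_*(y)|\lesssim|f_*(y)/y|.$$
Since $|(g-f_*)(y)|\lesssim\rho$, it follows that $t_*|g(y)|\lesssim|g(y)/y|+\rho$.

The identity $zh'(z)=ah(z)+(a-a')g(z)$ gives both
$$|J(y)|\lesssim\|h\|+|a-a'|\,|g(y)|\qquad\text{and}\qquad|a-a'|\,|g(y)/y|\lesssim\|h\|.$$
Therefore $t_*|J(y)|\lesssim\|h\|+\rho|a-a'|$. With (13), this proves both claims.

*Part 3: slicing.* If $\rho>m/2$, then $K\lesssim L\le2\rho$. So for every $\rho\ge1$, Lemma S.2(c) bounds the covering numbers of $(\mathcal F_\rho,{\rm dist})$ by $C\rho^4x^{-4}$. Lemma S.1 and (11) give $\|\sup_{\mathcal F_\rho}V\|_q\lesssim\sigma\rho^{5/4}$ for $q\ge16$. Put
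$$X=\sum_{\rho=1,2,4,\dots}\rho^{-3/2}\sup_{\mathcal F_\rho}V.$$
Then $V(f)\lesssim X(1+\|f-f_*\|)^{3/2}$, so $W\lesssim1+X^4$. In all cases, therefore, $W\prec1$.

The terms with $\rho>B$ contribute $O(\delta^{-2}B^{-1/4})=O(1)$ to $\|X\|_{16}$. Hence $EW\lesssim1$ provided that
$$V_0\text{ satisfies (11) with }\sigma=1\text{ and }q=16,\text{ for all }1\le\rho\le B.\tag{14}$$

*Part 4: a large residual.* Suppose that $|D(b_j)-\langle f_*,b_j\rangle|>d^{1/8}\sqrt{\bar n_j}$ for some $j$. The sum $\sum_i(b_j'-b_jf_*)(Z_i)$ has mean $D(b_j)-\langle f_*,b_j\rangle$, and its fluctuation is $\prec\sqrt{\bar n_j}$. For $j\ge1$ this is (6). For $j=0$ it follows from (5), because $|(b_0f_*)(Z_i)-f_*(y_i)|\lesssim1+|\varepsilon_i|$.

Thus, w.h.p., $|\zeta_j(f_*)|\ge2\tau$ and $7W+C\le\tau^2/24$. If $|(\hat g-f_*)(Z)|\ge\tau$, then (10) gives $\ell(\hat g)\le\inf_{\mathcal F}\ell$. Otherwise $|\zeta_j(\hat g)|\ge\tau$, and Step 2 makes a correction. In both cases, (10) and Lemma S.5 prove the lemma with $W_1=0$.

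*Part 5: small residuals.* In the remaining case, all $f\in\mathcal F_B$ satisfy
$$|D(b_j)-\langle f,b_j\rangle|\le2d^{1/8}\sqrt{\bar n_j},\qquad j=0,1,2,3.\tag{15}$$
We prove (14), which gives the lemma with $W_1=7W+C$. Let $M_1$ and $M_2$ be the integrals of $p$ over $\{B\le|z|\le2B\}$ and $\{4B\le|z|\le8B\}$.

*Case 1: $N_0\le\sqrt d$.* We have $D(b_0)=N_0$ and $\langle tv_a,b_0\rangle\ge0.3td$. So (15) gives $t\lesssim d^{-3/8}$ on $\mathcal F_B$, and $J(1)\lesssim d^{-3/8}$. By (12),
$$\|V_0(h)\|_{16}\lesssim\delta^{-2}\min\{\|h\|,d^{-1/8}\}\lesssim\min\{1,\|h\|\}^{1/2}.$$

*Case 2: $N_0>\sqrt d$, and either $N\ge B^3N_0$ or $\min(M_1,M_2)\ge BN_0/2$.* Lemma S.3(a) gives $J(x)\gtrsim J(1)/\sqrt L$ for $1\le x\le10B$. Under the first alternative, at least $N-1$ coordinates have $|\theta_i|\le9B$, and each has $e_i(h)\gtrsim J(1)/(B\sqrt L)$. Under the second, apply Lemma S.3(d). Either way,
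$$\|h\|^2\gtrsim BN_0J(1)^2/L.$$
Then (12) gives $\|V_0(h)\|_{16}\lesssim\delta^{-2}\sqrt{L/B}\,\|h\|\lesssim\|h\|$.

*Case 3: $N_0>\sqrt d$, $N<B^3N_0$, and $M_j<BN_0/2$ for some $j\in\{1,2\}$.* For the indices $1,2,3$, the right side of (15) is now at most $d^{-1/9}N_0$. Also $D(b_j)\ge N_0-M_j/B\ge N_0/2$. Every $f=tv_a\in\mathcal F_B$ therefore satisfies
$$N_0/4\le\langle f,b_j\rangle\le8BtN,\qquad\text{so}\qquad t\ge B^{-4}/32.$$

Suppose $a\le0.99$. Then $f(z)\ge2z$ on $(0,\lambda]$. Since $b_3$ is odd and nonnegative on $(0,\infty)$, we have $\theta_iEb_3(Z_i)\ge0$, and so $D(b_3)\le\langle v_1,b_3\rangle$. By (4),
$$\langle f,b_3\rangle-D(b_3)\ge\langle v_1,b_3\rangle\gtrsim\lambda^3B^{-3}N_0.$$
This contradicts (15). All exponents in $\mathcal F_B$ therefore exceed $0.99$.

Now (9) gives $|Th(z)|\lesssim J(1)|z|^{-1/50}$ on $[-1,1]$, and $|z|^{-1/50}$ belongs to $L^{32}[-1,1]$. Lemma S.3(b), Cauchy–Schwarz and (5) yield $\|V_0(h)\|_{16}\lesssim\|h\|$. This completes the proof of (14). ∎

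### S.5. Small oracle gain

**Lemma S.7.** *Suppose $m\le d^{1/100}$. Then $\hat m\le m+1$ w.h.p. Moreover, there are variables $W_2,W_3\ge0$ such that, w.h.p., whenever rule (a) is used,*
$$\ell(\hat g)\le\ell(f_*)+1+W_2,\qquad \ell(\hat g)\le\inf_{\mathcal F}\ell+1+W_3.$$
*They satisfy $EW_2\le1$ and $EW_3\le2\log K+12\log\log L+C$. If $m\ge\log L$, then $EW_3\lesssim1$.*

*Proof.* For a function $g$, let $g^\circ$ be the vector with coordinates $\int g(z)\phi(z-\theta_i)\,dz$, and put $\Gamma(g)=\varepsilon\cdot g^\circ$. This is a linear Gaussian process with variance at most $\|g\|^2$.

*Part 1: the criterion is nearly deterministic.* Let $Y_i=v_a(Z_i)-v_a(\theta_i)$. Then $|Y_i|\le2(1+|\varepsilon_i|)$ and $\varepsilon_iY_i\ge0$. For either sign of $\varepsilon_i$, $|Y_i|$ is nondecreasing in $|\varepsilon_i|$. Chebyshev's association inequality gives
$$\sum E|Y_i|\lesssim\sum E|\varepsilon_iY_i|=D(v_a).$$
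Also $D(v_a)=\int p\,dv_a\ge2\min_{[-1,1]}p$. So (4) and (9) give
$$\sum E|Tv_a(Z_i)|\lesssim D(v_a)+\delta^{-2}N_0\prec1+D(v_a).$$
Since $D(v_a)\le m\|v_a\|$, we have $\{1+D(v_a)\}^{1/2}/\|v_a\|\lesssim d^{-0.24}$.

Apply (6) to $Y_i$, $\varepsilon_iY_i$ and $Tv_a(Z_i)$, and use $|EY|^2\le\sum EY_i^2$. It follows that each of
$$|u_a(Z)-u_a^\circ|,\qquad \varepsilon\cdot u_a(Z)-D(u_a)-\Gamma(u_a),\qquad \sum_i\{Tu_a(Z_i)-ETu_a(Z_i)\}$$
is $\prec d^{-0.24}$. Their increments are $\prec\|u_a-u_{a'}\|$ by Lemma S.3, (5) and (9). By (7), their suprema over $A$ are also $\prec d^{-0.24}$. Likewise $\sup_a|\Gamma(u_a)|\prec1$. In particular, Lemma S.4 gives $\hat m\le m+1$ w.h.p.

Write $g\in\mathcal C$ as $\int u_a\,\mu(da)$, and call $s=\mu(A)$ its mass. Integrating the preceding bounds shows that, w.h.p., for all such $g$,
$$|S(g)-r(g)|+|\ell(g)-r(g)+2\Gamma(g)|\le d^{-1/5}(s+s^2).\tag{16}$$
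All inner products $\langle u_a,u_{a'}\rangle$ are positive, so Lemma S.2(a) gives $r(g)\ge s^2/(eK)-2ms$. Hence, w.h.p., any one of $r(g)\le0$, $S(g)\le0$ and $\ell(g)\le0$ forces $s\le d^{0.02}$. For such $g$, the right side of (16) is at most $2d^{-0.16}$.

*Part 2: stability.* Let $\bar g$ minimize $r$ over $\mathcal C$. It exists by weak compactness of measures of bounded mass. Since $\mathcal C$ is a convex cone,
$$r(g)-r(\bar g)\ge\|g-\bar g\|^2\quad(g\in\mathcal C),\qquad \|\bar g\|^2=-r(\bar g)\ge m^2.\tag{17}$$
By (16) and (17), $\|\hat g-\bar g\|\le2d^{-0.08}$ w.h.p.

Take a net of $\{u_a\}$ of radius $d^{-0.05}$ with $O(Ld^{0.1})$ points. Let $P$ be the orthogonal projection onto the span of the corresponding vectors $u_a^\circ$. Then $|P\varepsilon|\prec d^{0.05}$, and (7) gives $\sup_a|\varepsilon\cdot(I-P)u_a^\circ|\prec d^{-0.05}$. Therefore, w.h.p.,
$$|\Gamma(\hat g-\bar g)|\le|P\varepsilon|\,\|\hat g-\bar g\|+2d^{0.02}\sup_a|\varepsilon\cdot(I-P)u_a^\circ|\le d^{-0.02}.$$
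Combine this with (16) and (17). For $f=f_*$, and for every $f\in\mathcal F$ with $\ell(f)\le0$, we obtain
$$\ell(\hat g)-\ell(f)\le1+\Psi(f),\qquad \Psi(f)=2\Gamma(f-\bar g)-\|f-\bar g\|^2.$$
Take $W_2=\Psi(f_*)_+$ and $W_3=\sup_{\mathcal F}\Psi_+$.

*Part 3: the Gaussian supremum.* For fixed $f\ne\bar g$, we have $\Psi(f)\le\Gamma(f-\bar g)^2/\|f-\bar g\|^2$. This is the square of a centered normal variable with variance at most one. Thus $EW_2\le1$, and the maximum of $\Psi_+$ over any $n$ fixed functions has expectation at most $2\log(2n)+2$.

Let $X_\rho=\sup\{|\Gamma(f-\bar g)|:f\in\mathcal F,\ \|f-\bar g\|\le\rho\}$, with an empty supremum equal to zero. A nonempty index set lies in a ball of radius $2\rho$ about any of its elements. Lemma S.2(c), Dudley's bound and Gaussian concentration give $\|X_\rho\|_8\lesssim\rho\sqrt{\log(eK)}$. Put $\rho_0=\log L$. For $\rho\ge\rho_0/5$,
$$E(2X_\rho-\rho^2/4)_+\lesssim\rho^{-14}EX_\rho^8\lesssim\rho^{-2}.\tag{18}$$
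Summing over dyadic shells shows that the region $\|f-\bar g\|>\rho_0$ contributes $O(1)$ to $EW_3$.

Cover the remaining region by a net of radius $1/\rho_0$ with $O(K\rho_0^6)$ points. Passing to the net changes the quadratic term of $\Psi$ by $O(1)$. By Dudley's bound, the largest change in the Gaussian term has expectation
$$\lesssim\int_0^{1/\rho_0}\sqrt{\log\{CK(\rho_0/x)^3\}}\,dx\lesssim1.$$
Hence $EW_3\le2\log K+12\log\rho_0+C$.

Finally, suppose $m\ge\rho_0$. If $\rho\le m/5$, then by (17) every element of the index set has norm at least $4\rho$. The factor $K$ then disappears from Lemma S.2(c), and $\|X_\rho\|_8\lesssim\rho$. So (18) holds for all $\rho\ge1$, and $EW_3\lesssim1$. ∎

### S.6. Proof of Theorem 5.1

With high probability, $|\varepsilon|\le2\sqrt d$ and at least $d/4$ coordinates satisfy $|Z_i|\ge1$. On this event Step 3 does not increase the loss. Also, for every $a$ the loss-minimizing $t$ is at most $|\varepsilon|/|v_a(Z)|\le4$. The infimum defining $R_{\rm all}$ is then $|\varepsilon|^2+\inf_{\mathcal F}\ell$. By Lemma S.5, w.h.p. Step 2 does not increase the loss either.

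If $m\le L$, Lemma S.7 shows that rule (a) is used w.h.p. If $m>d^{1/100}$, rule (b) is used w.h.p. Indeed, Lemmas S.3 and S.4 give $\sum_iTu_{a_*}(Z_i)-m\prec1$ and $|u_{a_*}(Z)|\prec1$. For intermediate $m$, Lemmas S.6 and S.7 both apply, and we add their nonnegative remainders.

The loss never exceeds $2|\varepsilon|^2+8d$. By Cauchy–Schwarz, the exceptional events therefore contribute $O(1)$ to the regret. Taking expectations proves (i). It proves (iii) because $2\log K\le\kappa\log L+C'$, and it proves (ii) because $m^2=d-R_{\rm const}$. For the last assertion in (ii), note that $m^2\ge D(u_1)^2=d^2/(d+|\theta|^2)$. ∎

### S.7. Proof of Theorem 5.2

The upper bounds follow from Theorem 5.1.

*The benchmark $R_{\rm all}$.* Fix a nonzero $w\in[0,\infty)^d$ and positive exponents $a_1,\dots,a_n\in A$. Put $U_j=v_{a_j}(w)/|v_{a_j}(w)|$. With $d$ fixed, let $\theta$ range over the cube $sw+[-\sqrt s,\sqrt s]^d$, and let $s\to\infty$.

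By the van Trees inequality, the minimax risk over this cube is at least $d/(1+\pi^2/s)$. For each exponent, optimizing $t$ reduces the loss by $(\varepsilon\cdot v_a(Z))_+^2/|v_a(Z)|^2\le|\varepsilon|^2$. For fixed $\varepsilon$, $Z/s\to w$ uniformly over the cube. Dominated convergence shows that the minimax regret is at least
$$E\Big(\max_j\varepsilon\cdot U_j\Big)_+^2.\tag{19}$$

Let $w$ consist of $n$ groups, where group $k$ has $d_k$ entries equal to $e^{x_k}$. Set its remaining entries to zero.

If $c_{\max}<1$, take $n=\lfloor\{c_{\max}L/(6\log L)\}^{1/2}\rfloor$ and
$$a_j=a_0+\frac{c_{\max}j}{n},\qquad x_k=\frac{nk\log L}{c_{\max}},\qquad d_k=\big\lceil\sqrt d\,L^{-k^2}e^{-2a_0x_k}\big\rceil.$$
The quantities being rounded lie in $[1,\sqrt d]$. Hence $\sum d_k\le d$ and $d_ke^{2a_jx_k}\asymp\sqrt d\,L^{j^2}L^{-(k-j)^2}$.

If $c_{\max}=1$, take $n=\lfloor L/\log L\rfloor$ and
$$a_j=L^{j-n},\qquad x_k=-L^{n-k},\qquad d_k=\lceil L^{n-k}\rceil.$$
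Then $\sum d_k\le d$ and $d_ke^{2a_jx_k}\asymp L^{n-j}\,L^{j-k}\exp(-2L^{j-k})$.

In both constructions, group $j$ carries all but $O(1/L)$ of the squared norm of $U_j$. So $U_j$ is within $O(L^{-1/2})$ of the normalized indicator of that group. These indicators are orthonormal, and substituting them changes $E\max_j\varepsilon\cdot U_j$ by $O(\sqrt{\log n/L})$. The expected maximum of $n$ independent standard normal variables is $\sqrt{2\log n}-O(\log\log n/\sqrt{\log n})$. By Jensen's inequality, (19) is at least
$$2\log n-O(\log\log n)=\kappa\log L-O(\log\log L).$$

*The benchmark $R_{\rm const}$.* Let $p_0$ and $p_1$ be the densities of $Z$ under $\theta=0$ and under $\theta\sim N(0,d^{-1/2}I_d)$. The Bayes rules are $0$ and $\beta Z$, with $\beta=1/(1+\sqrt d)$, and both belong to the class. Twice the maximal regret of any $\hat\theta$ is therefore at least
$$\int|\hat\theta|^2p_0+\int|\hat\theta-\beta z|^2p_1\ge\frac{\beta^2}2\int|z|^2\min(p_0,p_1).$$
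Since ${\rm KL}(p_0\|p_1)\le1/4$, Pinsker's inequality gives $\int\min(p_0,p_1)\ge0.6$. Under $p_0$, the event $|Z|^2<d/10$ has probability at most $1/2$. The right side is thus at least $\beta^2d/200\ge1/800$. ∎

### S.8. Proof of Theorem 5.3

*A prior with two optimal rules.* Let the $\theta_i$ be independent, equal to $0$ with probability $x\mu^{a_0-1}$ and to $\mu$ otherwise, where $x\in[0,3]$. Under this prior, put
$$M(a)=E[\varepsilon_1v_a(Z_1)]/\{Ev_a(Z_1)^2\}^{1/2}.$$
As $\mu\to\infty$, we have $E[\varepsilon_1v_a(\mu+\varepsilon_1)]=\mu^{a-1}(a+o(1))$ and $Ev_a(Z_1)^2=\mu^{2a}(1+o(1))$. Thus, uniformly in $a\in A$ and $x\in[0,3]$,
$$\mu M(a)=x\mu^{a_0-a}E|\varepsilon_1|^{1+a}+a+o(1).$$

Let $\bar a=(1+a_0)/2$ and fix a large $\mu$. Then $M(\bar a)<M(1)$ for every $x$. The maximum of $M$ over $[a_0,\bar a]$ is smaller than its maximum over $[\bar a,1]$ when $x=0$. It is larger when $x=3$, because $E|\varepsilon_1|^{1+a}\ge2/\pi$. Fix $x\in(0,3)$ at which the two maxima agree. The Bayes risk over the class then has two distinct minimizers $f_1,f_2\in\mathcal F$, neither depending on $d$.

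*The regret under this prior.* Let $\bar\ell(f)=E[\ell(f)\mid Z]$, and let $\tilde f$ be a measurable minimizer of $\bar\ell$ over the class. Condition on $Z$. The average regret of any selection is at least $E[\ell(\tilde f)-\inf\ell]$. It is therefore at least
$$E\big(\ell(\tilde f)-\ell(f_j)\big)_+\tag{20}$$
for every $Z$-measurable choice of $j\in\{1,2\}$.

As in Section S.6, $\tilde f\in\mathcal F$ with probability tending to one. The summands of $\bar\ell$ are independent, identically distributed and Lipschitz in $(t,a)$, with a square-integrable Lipschitz constant. Chaining gives $\sup_{\mathcal F}|\bar\ell-E\bar\ell|=O_{\mathbb P}(\sqrt d)$. So there is a constant $C_1$ such that, with probability at least $3/4$,
$$\bar\ell(\tilde f)-\bar\ell(f_j)\ge-C_1\sqrt d,\qquad j=1,2.$$

Given $Z$, the centered version of $\ell(\tilde f)-\ell(f_j)$ is the sum of the independent variables
$$2(\theta_i-E[\theta_i\mid Z_i])(\tilde f-f_j)(Z_i).$$
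By the law of large numbers, $d^{-1}\sum_i{\rm Var}(\theta_i\mid Z_i)(f_1-f_2)(Z_i)^2$ has a positive limit. By the triangle inequality, with probability tending to one, the conditional variance of the sum is at least $\gamma_1d$ for some $j$, where $\gamma_1>0$ is fixed. With probability tending to one, its summands are also bounded by $C\sqrt{\log d}$.

Choose this $j$. On an event of probability at least $1/2$, the Berry–Esseen theorem shows that $\ell(\tilde f)-\ell(f_j)\ge\sqrt d$ with conditional probability bounded away from zero. Hence (20) is at least $\gamma\sqrt d$. ∎
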